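\documentclass[11pt,letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\SN}{\mathbb{S}^{N-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Es}{E_{\star}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title[A short proof of the TAP representation]{A short proof of the TAP representation for spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subag's generalized Thouless--Anderson--Palmer (TAP) representation gives, for each overlap $q$, a lower bound on the free energy of a spherical mixed $p$-spin model, and states that the bound is attained exactly when $q$ is multi-samplable. We give a short, self-contained proof for all mixtures, temperatures and overlaps. The bound and both directions of the equivalence follow from one computation, that of the free energy of $n$ replicas with all overlaps equal to $q$. For such replicas the magnetization is an integration variable and the entropy is a log-determinant. The TAP correction is identified by a short disorder chaos argument adapted from Chatterjee. Superconcentration, small deviation inequalities and the Parisi formula are not used.
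\end{abstract}

\maketitle

\section{Introduction}

Thouless, Anderson and Palmer \cite{TAP} proposed to compute the free energy of a mean-field spin glass by maximizing, over magnetizations $m$, the energy at $m$ plus a deterministic correction. For spherical models, formulas of this kind were first proved in special cases \cite{BK,BSZ,SubagGibbs}. The general result is due to Subag \cite[Theorem 5]{Subag}. He found a correction for each radius $\|m\|=\sqrt{Nq}$, and showed that the maximum over that sphere gives the free energy precisely when any number of replicas with mutual overlaps near $q$ can be sampled at subexponential cost. The representation has since been extended to Ising spins \cite{CPS} and to multi-species models \cite{SubagMulti}, and used to compute the free energy of the pure models \cite{SubagPure}. See \cite{SubagSurvey} for a survey.

In this paper we give a shorter proof of Subag's theorem. The original proof attaches a replicated free energy to a thin band around each $m$, evaluates it, and then relates the resulting landscape to multi-samplability by a separate argument in each direction. We compute directly the cost of sampling $n$ replicas at overlap $q$. Per replica, this cost is the gap in the TAP representation up to an error $O(\sqrt{\log n/n})$, and the whole theorem can be read off from this estimate. The two proofs are compared at the end of the introduction, where we also list the ideas that we borrow.

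\subsection{The model and constrained free energies}

A \emph{mixture} is a series $\nu(t)=\sum_{p\geq1}\gamma_p^2t^p$, with $\gamma_p\geq0$, whose radius of convergence exceeds $1$. Its Hamiltonian is defined for $\bs\in\R^N$, $\|\bs\|\leq\sqrt N$, by
\begin{equation}\label{eq:H}
H_N(\bs)=\sum_{p\geq1}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p=1}^NJ^{(p)}_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\end{equation}
where the disorder $J$ consists of independent standard Gaussian variables. In terms of the overlap $R(\bs,\bs')=\bs\cdot\bs'/N$, its covariance is $N\nu(R(\bs,\bs'))$. Let $\SN$ be the sphere of radius $\sqrt N$ in $\R^N$ and $d\bs$ the uniform probability measure on it. For $\beta>0$, let $G_{N,\beta}$ be the probability measure on $\SN$ proportional to $e^{\beta H_N(\bs)}d\bs$, and set
\[
F_{N,\beta}=\frac1N\log\int_{\SN}e^{\beta H_N(\bs)}d\bs,
\qquad
E_N(q)=\frac1N\,\E\max_{\|m\|^2=Nq}H_N(m).
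\]
For $q\in[0,1)$, the function
\begin{equation}\label{eq:nuq}
\nu_q(t)=\nu(q+(1-q)t)-\nu(q)-(1-q)\nu'(q)t
\end{equation}
is a mixture with no linear term. A superscript $q$, as in $H_N^q$ or $F^q_{N,\beta}$, means that $\nu_q$ is used in place of $\nu$.

For $N>n$ and $\rho>0$, consider the set of positive measure
\[
A(n,q,\rho)=\big\{(\bs^1,\ldots,\bs^n)\in(\SN)^n:\ |R(\bs^i,\bs^j)-q|<\rho\ \text{ for all }i\neq j\big\}.
\]

\begin{defn}[Subag \cite{Subag}]
An overlap $q\in[0,1)$ is \emph{multi-samplable} if
\[
\lim_{N\to\infty}\frac1N\log\E\,G_{N,\beta}^{\otimes n}\big(A(n,q,\rho)\big)=0\qquad\text{for all }n\geq1,\ \rho>0.
\]
\end{defn}

The case $n=1$ is trivial. For $n\geq2$ we work with the quenched cost per replica,
\[
I_N(n,q,\rho)=-\frac1{nN}\,\E\log G_{N,\beta}^{\otimes n}\big(A(n,q,\rho)\big)\geq0.
\]

\begin{lem}\label{lem:quenched}
An overlap $q\in[0,1)$ is multi-samplable if and only if, for all $n\geq2$ and $\rho>0$, $I_N(n,q,\rho)\to0$ as $N\to\infty$.
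\end{lem}

To compute this cost we fix the overlaps exactly. Let $Q$ be an $n\times n$ positive semi-definite matrix with unit diagonal. The tuples in $(\SN)^n$ with overlap matrix $Q$ form a single orbit of the orthogonal group $O(N)$. Denote by $\pi_Q$ the unique invariant probability measure on this orbit. Let $Q_q$ be the matrix whose off-diagonal entries all equal $q$, and define
\[
Z_N(Q)=\int\exp\Big\{\beta\sum_{i=1}^nH_N(\bs^i)\Big\}d\pi_Q,
\qquad
\Phi_N(n,q)=\frac1{nN}\,\E\log Z_N(Q_q).
\]

Each of the next three propositions produces one term of the TAP representation. In all of them $n\geq2$ and $q\in[0,1)$. Throughout, $C$ denotes positive constants that depend only on $\nu$, $\beta$ and $q$.

\begin{prop}[Entropy]\label{prop:entropy}
We have
\[
\lim_{\rho\to0}\limsup_{N\to\infty}\Big|I_N(n,q,\rho)-\Big(\E F_{N,\beta}-\Phi_N(n,q)-\frac{\log\det Q_q}{2n}\Big)\Big|=0.
\]
\end{prop}

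\begin{prop}[Energy]\label{prop:energy}
For $N\geq n+2$,
\[
\big|\Phi_N(n,q)-\beta E_N(q)-\Phi^q_{N-1}(n,0)\big|\leq C\sqrt{\frac{\log n}{n}}.
\]
\end{prop}

\begin{prop}[Correction]\label{prop:correction}
If $\gamma_1=0$, then $\Phi_N(n,0)-\E F_{N,\beta}\to0$ as $N\to\infty$.
\end{prop}

\subsection{The TAP representation}

The limit of $\E F_{N,\beta}$ and the limits
\[
\Es(q)=\lim_{N\to\infty}E_N(q),\qquad F_\beta(q)=\lim_{N\to\infty}\E F^q_{N,\beta}
\]
are known to exist \cite{Chen,ChenSen,SubagConv,Talagrand}. We need this fact only to state the theorem in its original form.

\begin{thm}[TAP representation, Subag \cite{Subag}]\label{thm:TAP}
For every mixture $\nu$, $\beta>0$ and $q\in[0,1)$,
\begin{equation}\label{eq:TAP}
\lim_{N\to\infty}\E F_{N,\beta}\geq\beta\Es(q)+\frac12\log(1-q)+F_\beta(q),
\end{equation}
with equality if and only if $q$ is multi-samplable.
\end{thm}

\begin{proof}
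The difference between the two sides of \eqref{eq:TAP} is the limit of
\[
\Delta_N=\E F_{N,\beta}-\beta E_N(q)-\frac12\log(1-q)-\E F^q_{N-1,\beta}.
\]
Since $\det Q_q=(1-q)^{n-1}(1+(n-1)q)$,
\[
\frac{\log\det Q_q}{2n}=\frac12\log(1-q)+\frac1{2n}\log\Big(1+\frac{nq}{1-q}\Big).
\]
Propositions \ref{prop:entropy} and \ref{prop:energy}, together with Proposition \ref{prop:correction} for the mixture $\nu_q$, therefore give
\begin{equation}\label{eq:gap}
\limsup_{\rho\to0}\limsup_{N\to\infty}\big|I_N(n,q,\rho)-\Delta_N\big|\leq C\sqrt{\frac{\log n}{n}}\qquad\text{for all }n\geq2.
\end{equation}
As $I_N\geq0$ and $n$ is arbitrary, $\liminf_N\Delta_N\geq0$. If $q$ is multi-samplable, then \eqref{eq:gap} and Lemma \ref{lem:quenched} give $\Delta_N\to0$.

Conversely, suppose that $\Delta_N\to0$. For $k\geq1$ and $0<\rho'\leq\rho$ we have $A(kn,q,\rho')\subset A(n,q,\rho)^k$, and hence $I_N(n,q,\rho)\leq I_N(kn,q,\rho')$. Let $N\to\infty$, then $\rho'\to0$, then $k\to\infty$. By \eqref{eq:gap} we obtain $I_N(n,q,\rho)\to0$, so $q$ is multi-samplable by Lemma \ref{lem:quenched}.
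\end{proof}

\subsection*{Remarks on the method and on earlier proofs}

Two ideas in Proposition \ref{prop:energy} are taken from \cite{Subag}. The increments of $H_N$ from a center to $n$ orthogonal replicas have total variance $O(nN)$, rather than $O(n^2N)$, so their free energy can be controlled at all centers at once. Also, a linear term contributes little to many orthogonal replicas. What differs is that we apply these ideas under $\pi_{Q_q}$, where the center appears through the exact formula \eqref{eq:disint}. One then does not have to recover a center from the samples by doubling the replicas and conditioning, or to introduce bands and slowly varying parameters. Free energies with a constrained overlap matrix have been studied before for fixed $n$ by interpolation and cavity methods \cite{Ko,PT}; we do not use those results.

The hardest step in \cite{Subag} is the counterpart of Proposition \ref{prop:correction}. There, and again in \cite[Lemmas 12 and 15]{SubagMulti}, it takes three stages. Derivatives of all orders of the free energy in the disorder are estimated to prove superconcentration, following \cite{ChatterjeeBook}. The inequality of Paouris and Valettas \cite{PV} turns this into a superexponential lower tail. Finally, a union bound is taken over a net of tuples of directions. We need none of the three stages. We sample the replicas from slightly perturbed Hamiltonians, which makes them nearly orthogonal by disorder chaos, and then undo the perturbation.

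This is the way Chatterjee \cite[Sections 2.1 and 2.3]{Chatterjee} obtains multiple valleys, and our Lemma \ref{lem:chaos} adapts his proof of chaos. His theorem assumes a nonnegative covariance, which excludes many mixtures with odd interactions. We avoid that assumption by using H\"older's inequality as in Lata{\l}a's high temperature argument \cite[Section 1.4]{TalagrandBook}. The proof uses a single differentiation and is given in full.

Related results are also available through the Parisi theory. Eldan \cite{Eldan} uses the Parisi formula to prove ground state chaos for Ising models with odd interactions. Huang and Sellke \cite{HS} construct orthogonal replicas on the sphere from the Parisi minimizer, using interpolation bounds and truncated second moments.

The outside results we use are textbook facts: Gaussian concentration, the Sudakov--Fernique inequality, the Hermite expansion, and the density of a sample correlation matrix. The further results of \cite{Subag}, on the Onsager term, the Parisi measure and the ultrametric tree, are not treated here.

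In the rest of the paper we take $\beta=1$, which amounts to replacing $\nu$ by $\beta^2\nu$. We write $H=H_N$ and $G=G_{N,1}$.

\section{Passing to exact overlaps: proofs of Lemma \ref{lem:quenched} and Proposition \ref{prop:entropy}}

We first record two standard estimates.

\begin{lem}\label{lem:Lip}
There is a random variable $L=L_N$ with $\E L\leq\sum_pp^{5/2}\gamma_p<\infty$ such that $H$ is $L\sqrt N$-Lipschitz on the ball of radius $\sqrt N$. In particular, $|H|\leq LN$ on this ball.
\end{lem}

\begin{proof}
Let $\|J^{(p)}\|$ be the maximum of $J^{(p)}\cdot(x_1\otimes\cdots\otimes x_p)$ over unit vectors $x_i$. By telescoping and Cauchy--Schwarz,
\[
\|x_1\otimes\cdots\otimes x_p-x'_1\otimes\cdots\otimes x'_p\|^2\leq p\sum_{i}\|x_i-x'_i\|^2.
\]
Thus the increments of this process have variance no larger than those of $\sqrt p\sum_ig_i\cdot x_i$, where the $g_i$ are independent standard Gaussian vectors. By the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} the expected maxima are ordered in the same way, so $\E\|J^{(p)}\|\leq p^{3/2}\sqrt N$. On the ball, the gradient of the $p$-th term of \eqref{eq:H} has norm at most $p\gamma_p\|J^{(p)}\|$. Take $L=N^{-1/2}\sum_pp\gamma_p\|J^{(p)}\|$, and note that $H(0)=0$.
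\end{proof}

The second estimate is Gaussian concentration \cite[Theorem 5.5]{BLM}. If $W$ is a $\sqrt v$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\E e^{\theta(W-\E W)}\leq e^{\theta^2v/2}\qquad\text{for all }\theta\in\R.
\end{equation}
This applies to $W=\log\int e^{h}d\mu$ if $\mu$ is a finite, nonzero, deterministic measure and the process $h$ is linear in $J$ with variance at most $v$ at each point. Our processes $h$ are finite linear combinations of values of $H$. By the proof of Lemma \ref{lem:Lip}, the series \eqref{eq:H} converges in the supremum norm, almost surely and in $L^1$. Infinite mixtures are therefore covered by truncation and Fatou's lemma.

\begin{proof}[Proof of Lemma \ref{lem:quenched}]
Let $W=\log G^{\otimes n}(A(n,q,\rho))\leq0$, so that $\E W=-nNI_N(n,q,\rho)$. It is the difference of two $n\sqrt{N\nu(1)}$-Lipschitz functions of $J$. By Jensen's inequality and \eqref{eq:conc}, for $\theta\in(0,1]$,
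\[
\E W\leq\log\E e^W\leq\log\E e^{\theta W}\leq\theta\,\E W+2\theta^2n^2N\nu(1).
\]
If $\E W=o(N)$, the first inequality gives $\log\E e^W=o(N)$. If $\log\E e^W=o(N)$, the others give $\liminf_N\E W/N\geq-2\theta n^2\nu(1)$, and we let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Write $A=A(n,q,\rho)$ and let $\Vol$ be the uniform probability measure on $(\SN)^n$. This measure is $O(N)$-invariant, so its conditional law given the overlap matrix $Q$ is $\pi_Q$. Hence
\begin{equation}\label{eq:GA}
G^{\otimes n}(A)=e^{-nNF_{N,1}}\int_AZ_N(Q)\,d\Vol.
\end{equation}
A sample from $\pi_Q$ is obtained by applying a Haar orthogonal matrix to the columns of $\sqrt N\,Q^{1/2}$, viewed as vectors in $\R^n\subset\R^N$. Using the same orthogonal matrix for $Q$ and $Q_q$, Lemma \ref{lem:Lip} gives
\[
|\log Z_N(Q)-\log Z_N(Q_q)|\leq nNL\,\|Q^{1/2}-Q_q^{1/2}\|_{\rm op}.
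\]
The matrix square root is continuous. So on $A$ the last norm is at most some $\epsilon(\rho)$, which does not depend on $N$ and tends to $0$ with $\rho$. By \eqref{eq:GA},
\begin{equation}\label{eq:thick}
\Big|I_N(n,q,\rho)-\Big(\E F_{N,1}-\Phi_N(n,q)-\frac{\log\Vol(A)}{nN}\Big)\Big|\leq\epsilon(\rho)\,\E L.
\end{equation}

Under $\Vol$, the matrix $Q$ has the law of a standard Wishart matrix with $N$ degrees of freedom, normalized to have unit diagonal. Its entries above the diagonal thus have joint density proportional to $(\det Q)^{(N-n-1)/2}$ on the bounded open set where $Q$ is positive definite \cite[Section 7.6]{Anderson}. The maximum of $\det Q$ on this set is $1$. Laplace's method, applied to the integral of the density and to its normalizing constant, yields
\[
\lim_{N\to\infty}\frac1N\log\Vol(A)=\frac12\sup\log\det Q,
\]
where the supremum is over such $Q$ with $|Q_{ij}-q|<\rho$ for all $i\neq j$. As $\rho\to0$ this tends to $\frac12\log\det Q_q$, and the proposition follows from \eqref{eq:thick}.
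\end{proof}

\section{Integrating over the center: proof of Proposition \ref{prop:energy}}

For $u\in\SN$, let $\pi^u$ be the uniform probability measure on tuples $(y^1,\ldots,y^n)$ of pairwise orthogonal vectors in $\SN\cap u^\perp$. Choose $u$ uniformly and then $(y^i)$ from $\pi^u$. The points $\sqrt q\,u+\sqrt{1-q}\,y^i$ have overlap matrix $Q_q$ and an $O(N)$-invariant law, so their law is $\pi_{Q_q}$. Therefore
\begin{equation}\label{eq:disint}
Z_N(Q_q)=\int_{\SN}e^{Y(u)}du,\qquad Y(u)=nH(\sqrt q\,u)+X(u),
\end{equation}
where
\begin{align*}
X(u)&=\log\int\exp\Big\{\sum_{i=1}^nh_u(y^i)\Big\}d\pi^u,\\
h_u(y)&=H(\sqrt q\,u+\sqrt{1-q}\,y)-H(\sqrt q\,u).
\end{align*}
For $y,y'\in\SN\cap u^\perp$ with overlap $r$,
\begin{equation}\label{eq:cov}
\frac1N\,\E h_u(y)h_u(y')=\nu(q+(1-q)r)-\nu(q)=\nu_q(r)+a^2r,
\end{equation}
where $a=\sqrt{(1-q)\nu'(q)}$. In particular, $\bar X:=\E X(u)$ does not depend on $u$. We first show that $X(u)$ can be replaced by $\bar X$ in \eqref{eq:disint}, and then compute $\bar X$.

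By the usual volume bound, $\SN$ is covered by $(3n)^N$ caps of Euclidean radius $\sqrt N/n$, so each such cap has measure at least $(3n)^{-N}$. Suppose that $f:\SN\to\R$ is $2nL\sqrt N$-Lipschitz. Integrating over the cap around its maximizer shows that, for $\theta>0$,
\begin{equation}\label{eq:Laplace}
0\leq\max f-\frac1\theta\log\int_{\SN}e^{\theta f(u)}du\leq2LN+\frac{N\log(3n)}{\theta}.
\end{equation}
Both $Y$ and $X$ have this Lipschitz property. Indeed, the rotation that takes $u$ to $u'$ in a plane containing them maps $\pi^u$ to $\pi^{u'}$ and moves each point of the ball by at most $\|u-u'\|$, so Lemma \ref{lem:Lip} applies.

The covariance \eqref{eq:cov} vanishes at $r=0$. Hence $\sum_ih_u(y^i)$ has variance at most $nN\nu(1)$ on the support of $\pi^u$, and \eqref{eq:conc} gives
\[
\E e^{\theta|X(u)-\bar X|}\leq2e^{\theta^2nN\nu(1)/2}.
\]
Apply \eqref{eq:Laplace} to $f=|X-\bar X|$ with $\theta=\sqrt{\log n/n}$. By Jensen's inequality,
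\[
\E\max|X-\bar X|\leq\frac{\theta nN\nu(1)}2+2N\E L+\frac{\log2+N\log(3n)}{\theta}\leq CN\sqrt{n\log n}.
\]
Now $\max Y$ differs from $n\max_uH(\sqrt q\,u)+\bar X$ by at most $\max|X-\bar X|$. Applying \eqref{eq:Laplace} to $f=Y$ with $\theta=1$, we conclude that
\begin{equation}\label{eq:split}
\big|\E\log Z_N(Q_q)-nNE_N(q)-\bar X\big|\leq CN\sqrt{n\log n}.
\end{equation}

To compute $\bar X$, fix $u$ and identify $\SN\cap u^\perp$ by scaling with the sphere of radius $\sqrt{N-1}$ in $\R^{N-1}$. This preserves overlaps and turns $\pi^u$ into the measure $\pi_{Q_0}$ in dimension $N-1$. By \eqref{eq:cov}, the process $h_u$ then has the law of
\[
b\,H^q_{N-1}(y)+ab\,g\cdot y,\qquad b=\sqrt{N/(N-1)},
\]
where $g$ is an independent standard Gaussian vector in $\R^{N-1}$. For orthogonal $y^1,\ldots,y^n$ we have $b\|\sum_iy^i\|=\sqrt{nN}$. So deleting the linear term changes $\bar X$ by at most $a\sqrt{nN}\,\E\|g\|\leq aN\sqrt n$. Since $b-1\leq1/(N-1)$, replacing $b$ by $1$ costs at most $Cn$, by Lemma \ref{lem:Lip} for $\nu_q$. What remains is $n(N-1)\Phi^q_{N-1}(n,0)$, and $|\Phi^q_{N-1}(n,0)|\leq C$ by the same lemma. As $n<N$,
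\[
\big|\bar X-nN\Phi^q_{N-1}(n,0)\big|\leq CN\sqrt n.
\]
Substituting this in \eqref{eq:split} and dividing by $nN$ proves the proposition.\qed

\section{Orthogonal replicas: proof of Proposition \ref{prop:correction}}

Assume that $\gamma_1=0$ and put $\kappa=\nu(1)$. The assumption is used only through the bound
\begin{equation}\label{eq:quadratic}
|\nu(r)|\leq\kappa r^2,\qquad r\in[-1,1].
\end{equation}
For $t\in[0,1]$, let $J'=tJ+\sqrt{1-t^2}\,J''$, where $J''$ is an independent copy of $J$. Write $\E_t$ for expectation over $(J,J')$, and let $G'$ be the Gibbs measure with disorder $J'$. Denote by $\langle\cdot\rangle$ the average over independent samples $\bs^1,\bs^2$ from $G$ and $\bt^1,\bt^2$ from $G'$, and set
\[
R_{ij}=R(\bs^i,\bt^j),\qquad w_N(t)=\E_t\langle R_{11}^2\rangle.
\]

\begin{lem}[Disorder chaos]\label{lem:chaos}
Let $t_0=1/(2+32\kappa)$. For $t\in(t_0,1)$,
\[
w_N(t)\leq(3/N)^{\log t/\log t_0}.
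\]
\end{lem}

We deduce the proposition first and prove the lemma in Section \ref{subsec:chaos}. Fix $n\geq2$, $\rho>0$ and $t\in(t_0,1)$, and write $A=A(n,0,\rho)$. With independent copies $\tilde H^1,\ldots,\tilde H^n$ of $H$, define
\[
H^{(i)}=\sqrt t\,H+\sqrt{1-t}\,\tilde H^i,
\]
and let $G_i$ be the Gibbs measure of $H^{(i)}$. The disorders of any two of these Hamiltonians have the joint law of $(J,J')$. By Chebyshev's inequality and Lemma \ref{lem:chaos},
\[
\E\,(G_1\otimes\cdots\otimes G_n)(A)\geq1-n^2w_N(t)/\rho^2=1-o(1).
\]

Let $D=\sum_i\max_{\SN}|H^{(i)}-H|$. Comparing densities gives
\[
G^{\otimes n}\geq e^{-2D}\,G_1\otimes\cdots\otimes G_n.
\]
Each $H^{(i)}-H$ has the law of $(2-2\sqrt t)^{1/2}H$. So Lemma \ref{lem:Lip} gives $\E D\leq\epsilon N$ with $\epsilon=Cn\sqrt{1-t}$, and $\Prob(D>2\epsilon N)\leq1/2$ by Markov's inequality. Hence
\[
\E\,G^{\otimes n}(A)\geq e^{-4\epsilon N}\Big(\frac12-o(1)\Big).
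\]
We can make $\epsilon$ arbitrarily small by taking $t$ close to $1$, so the overlap $0$ is multi-samplable. By Lemma \ref{lem:quenched}, $I_N(n,0,\rho)\to0$ for every $\rho>0$. Since $\det Q_0=1$, Proposition \ref{prop:entropy} now gives $\Phi_N(n,0)-\E F_{N,1}\to0$.\qed

\subsection{Proof of Lemma \ref{lem:chaos}}\label{subsec:chaos}

The truncations of $\nu$ satisfy \eqref{eq:quadratic} with the same $\kappa$, and their Hamiltonians converge uniformly, almost surely. By bounded convergence it is therefore enough to treat a finite mixture satisfying \eqref{eq:quadratic}. Then $H(\bs)=\sum_\alpha J_\alpha\varphi_\alpha(\bs)$ is a finite sum, and $\sum_\alpha\varphi_\alpha(\bs)\varphi_\alpha(\bt)=N\nu(R(\bs,\bt))$.

We first bound $w_N(t_0)$. For $\lambda\geq0$, let $f=\exp(\lambda NR_{11}^2)$ and $\psi(t,\lambda)=\E_t\langle f\rangle$. Differentiating the two Gibbs measures gives
\[
\frac{\partial^2\langle f\rangle}{\partial J_\alpha\,\partial J'_\alpha}=\Big\langle f\,\big(\varphi_\alpha(\bs^1)-\varphi_\alpha(\bs^2)\big)\big(\varphi_\alpha(\bt^1)-\varphi_\alpha(\bt^2)\big)\Big\rangle.
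\]
Hence, by Gaussian integration by parts, for $t<1$,
\[
\partial_t\psi=\sum_\alpha\E_t\frac{\partial^2\langle f\rangle}{\partial J_\alpha\,\partial J'_\alpha}
=N\,\E_t\Big\langle f\,\big(\nu(R_{11})-\nu(R_{12})-\nu(R_{21})+\nu(R_{22})\big)\Big\rangle.
\]
The four overlaps $R_{ij}$ have the same law under $\E_t\langle\cdot\rangle$. H\"older's inequality thus gives $\E_t\langle R_{ij}^2R_{11}^{2k}\rangle\leq\E_t\langle R_{11}^{2k+2}\rangle$ for all $k\geq0$. Expanding the exponential, we get $\E_t\langle R_{ij}^2f\rangle\leq\E_t\langle R_{11}^2f\rangle$. By \eqref{eq:quadratic},
\[
\partial_t\psi\leq4\kappa N\,\E_t\langle R_{11}^2f\rangle=4\kappa\,\partial_\lambda\psi.
\]
On $[0,t_0]$ we have $\frac14-4\kappa t\geq\frac18$, and the function $t\mapsto\psi(t,\frac14-4\kappa t)$ is non-increasing. As $\psi$ is non-decreasing in $\lambda$, it follows that $\psi(t_0,\frac18)\leq\psi(0,\frac14)$.

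The measure $\E G$ is rotation invariant, so under $\E_0\langle\cdot\rangle$ the points $\bs^1$ and $\bt^1$ are independent and uniform. The $2k$-th moment of $\sqrt NR_{11}$ is then
\[
\frac{(2k-1)!!\,N^k}{N(N+2)\cdots(N+2k-2)}\leq(2k-1)!!,
\]
that is, at most the $2k$-th moment of a standard Gaussian variable $z$. Thus $\psi(0,\frac14)\leq\E e^{z^2/4}=\sqrt2$. By Jensen's inequality,
\begin{equation}\label{eq:t0}
w_N(t_0)\leq\frac8N\log\psi(t_0,\tfrac18)\leq\frac{4\log2}N\leq\frac3N.
\end{equation}

To pass to larger $t$, write
\[
w_N(t)=\frac1{N^2}\sum_{i,j=1}^N\E_t\big[M_{ij}(J)M_{ij}(J')\big],\qquad M_{ij}(J)=\int\sigma_i\sigma_j\,dG(\bs).
\]
If a square-integrable function $M$ has Hermite components $M^{[k]}$ of degree $k\geq0$, then $\E_t[M(J)M(J')]=\sum_kt^k\,\E[M^{[k]}(J)^2]$. Consequently $w_N(t)=\sum_{k\geq0}c_kt^k$, with $c_k\geq0$ and $\sum_kc_k=w_N(1)\leq1$. For $t\in(t_0,1)$ put $\theta=\log t/\log t_0\in(0,1)$. By H\"older's inequality and \eqref{eq:t0},
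\[
w_N(t)=\sum_kc_k(t_0^k)^\theta\leq\Big(\sum_kc_kt_0^k\Big)^\theta\Big(\sum_kc_k\Big)^{1-\theta}\leq(3/N)^\theta.
\]
This proves the lemma and completes the proof of Theorem \ref{thm:TAP}.\qed

\end{document}
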